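# Echo-Free Graphs: When Fooling Efficient Discriminators Yields a Causal Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator wired according to a causal graph is meant to sample from interventional distributions after training on observations. The usual justification assumes an exact observational fit. Adversarial training can only enforce a fit that efficient discriminators accept. We ask for which graphs, with hidden confounders allowed, this is enough. In our setting the graph is fixed, the true model and the generator are polynomial-size circuits, the treatments satisfy overlap, and the variables are otherwise arbitrary bit strings. The answer is given by a graphical pattern that we call an *echo*.

For one treatment and any set of outcomes, we prove that without an echo, observational indistinguishability implies interventional indistinguishability. With an echo, and assuming the computational Diffie–Hellman problem is hard, a generator can fool every efficient discriminator and still get an interventional probability wrong by $1/4-o(1)$. This can happen even when the back-door criterion holds. Under the same assumption, echoes also determine when the whole joint distribution is guaranteed under all interventions on a given set of treatments. When every variable is a treatment, the graphs with this guarantee are exactly the chain graphs.

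## 1 Introduction

Adversarial training fits a generator by playing it against a discriminator. Kocaoglu, Snyder, Dimakis and Vishwanath [15] proposed to give the generator the wiring of a causal graph, so that it can be intervened on after training. They called the result a *causal implicit generative model*. Their justification (Proposition 1 of [15]) is that, with positivity and without hidden confounders, the graph and the observational distribution determine every interventional distribution. Later work extended the method to confounded graphs and identifiable effects [24].

This argument requires the generated and true distributions to be equal. On images or text, a discriminator cannot check equality. Even ideal training only ensures that no network of feasible size can tell the two distributions apart [2]. The method therefore depends on the following question:

> If a generator follows the causal graph and fools all efficient discriminators on observational data, does it still fool them after an intervention?

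As an example, let $X$ be a treatment and $Y$ an outcome. A scan $Z_1$ shares a hidden cause with $X$ and affects $Y$. A report $Z_2$ shares a hidden cause with $Y$ and affects $X$:

$$X\leftrightarrow Z_1\to Y\leftrightarrow Z_2\to X,\qquad X\to Y. \tag{1}$$

Adjusting for $Z_1,Z_2$ identifies the effect. However, $Z_1$ and $Z_2$ could be the two messages of a key exchange. Then $X$ and $Y$ share a key that is determined by the covariates but that no efficient observer can compute. To that observer, the key is a hidden confounder.

Classical identification theory therefore does not answer the question. Nor is it enough to look for pairs of variables that can exchange a key, because the computation can be spread along a long path and completed by the observer. We find the exact obstruction, which we call an echo (Definition 3). Roughly, a child of $X$ and a variable confounded with $X$ both have paths to a variable that $X$ can hear from.

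**Theorem 1 (Informal).** *Let the true model and the generator be polynomial-size circuits on the same fixed graph $G$. Assume overlap for the treatments, and place no other restriction on the variables. Assume that computational Diffie–Hellman is hard. Then observational indistinguishability guarantees:*

1. *indistinguishability of outcomes $Y$ under an intervention on a single treatment $X$, if and only if $X$ has no echo among the ancestors of $Y$ in $G-X$;*
2. *indistinguishability of the joint distribution under interventions on all subsets of a set $L$ of treatments, if and only if no member of $L$ has an echo.*

*The "if" directions need no cryptographic assumption.*

In this setting, the paper contributes the following:

- A necessary and sufficient criterion that can be checked in linear time per treatment.
- An explicit reduction for one treatment with overlap $\alpha$ and no echo. Observational advantage $\varepsilon$ gives interventional advantage $O(n\alpha^{-1}\sqrt\varepsilon\log(1/\varepsilon))$ on $n$ variables, whatever their dimension.
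- A counterexample for every echo, under the Diffie–Hellman assumption. It rules out all efficient estimators, whether or not they use adversarial training.
- A characterization of chain graphs, under the same assumption, as the graphs on which adversarial training is sound when every variable is a treatment.

## 2 Related Work

In [22, 21, 13], the authors give complete graphical criteria for identification from an exactly known positive distribution. In [24], the authors show that graph-constrained neural models inherit these criteria under an exact fit. In [18], identifiable effects are sampled by combining conditional generative models. We know of no earlier graphical criterion for computational indistinguishability. The phrase "computational identifiability" is already used in [7], so we choose a different name for our notion.

In [1], the authors ask whether identifiable interventional distributions can be learned efficiently. In [5, 6], this is achieved for joint interventional distributions with small alphabets, bounded in-degree and small confounded components. The hardness result in [6] concerns evaluating marginal probabilities, and holds even without an intervention. Instability of identification is studied in [20, 4]. Our obstruction is present even when identification is stable in total variation.

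In [2], the authors argue that GAN training should be measured against bounded discriminators. In [8], pseudorandom generators are used to show that fooling such discriminators does not imply learning the distribution. We ask only that the interventional samples also fool efficient discriminators.

Several of our ideas come from elsewhere. The view of key agreement as a correlation that survives conditioning on a transcript is developed in [12]. Using a residual as a test is familiar from [23], and tests built from propensity scores are used in [14] to transfer estimates between populations. Encrypting the input tokens of a garbled circuit and releasing one key per position is due to [19]. We carry that device along paths of a causal graph.

## 3 Background

### 3.1 Causality Basics

We use structural causal models [17]. A causal graph $G$ has a set $V$ of $n$ nodes, directed edges that form no cycle, and bidirected edges that stand for hidden confounders. Nodes joined by a bidirected edge are *siblings*. The set $\mathrm{An}(A)$ of ancestors of $A$ includes $A$.

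Throughout, a **path** follows directed edges forwards and bidirected edges either way. A *directed path* uses only directed edges. We write $u\rightsquigarrow v$ *in $D$* if there is a path from $u$ to $v$, possibly of length zero, with all its nodes in $D$. The **blocks** of $D$ are the classes of nodes that reach one another in $D$. Distinct blocks are never joined by a bidirected edge. They can be ordered so that the directed edges between them point forwards.

A model $M$ on $G$ has an independent uniform noise string for each clique of the bidirected graph, singletons included. The noise of a singleton is *private*, and all other noise is *shared*. The value of a node $v$ is a bit string of fixed length. It is computed by a Boolean circuit $f_v$ from the values of its parents and the noise of the cliques containing $v$. Our counterexamples use only private noise and noise shared by pairs.

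We fix a set $L\subseteq V$ of *treatments* and a value $x_\ell$ for each $\ell\in L$. For $J\subseteq L$, the intervention $do(J)$ replaces $f_\ell$ by the constant $x_\ell$ for each $\ell\in J$.

**Definition 1.** A model has **$\alpha$-overlap** if, for every $\ell\in L$ and every value of its parents and shared noise, $f_\ell$ outputs $x_\ell$ with probability at least $\alpha$ over its private noise.

We make no other positivity assumption, since implicit models usually have singular distributions.

### 3.2 Efficient Generators and Discriminators

The size of a model is its total number of gates, inputs and outputs. Finite-precision feedforward networks and circuits simulate each other with polynomial overhead. Define

$$d_S(P,P')=\max_\varphi\,\bigl|\mathbb E_P\,\varphi-\mathbb E_{P'}\,\varphi\bigr|,$$

where $\varphi$ ranges over randomized circuits of size at most $S$ with output in $\{0,1\}$.

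In asymptotic statements the graph is fixed, while the models, lengths and values $x_\ell$ depend on a parameter $\lambda$. *Efficient* means of size polynomial in $\lambda$. We write $P\approx P'$ if $d_S(P,P')$ is negligible, that is $\lambda^{-\omega(1)}$, for every polynomial $S$.

### 3.3 Cryptographic Tools

**Assumption KE (non-interactive key exchange).** There are efficient samplers for two independent pairs $(h,\sigma)$ and $(a,\rho)$, and efficient functions $k_1,k_2$, such that

$$k_1(\sigma,a)=k_2(\rho,h)=:\kappa\in\{0,1\},\qquad (h,a,\kappa)\approx(h,a,\text{a fair bit}).$$

This holds if computational Diffie–Hellman [10] is hard for polynomial-size circuits. Take $\sigma=(u,r)$, $h=(g^u,r)$, $a=g^\rho$ and $\kappa=\langle r,g^{u\rho}\rangle \bmod 2$, and apply the Goldreich–Levin theorem [11]. Assumption KE gives two standard tools.

**Public-key encryption.** With public key $h$ and secret key $\sigma$, encrypt each bit $\beta$ as $(a,k_2(\rho,h)\oplus\beta)$, using a fresh pair $(a,\rho)$. Given the public key, encryptions of any two messages of the same polynomial length are indistinguishable.

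**Garbled circuits [25, 16, 3].** For every polynomial size bound there are efficient procedures with the following properties. A circuit $\Gamma$ within the bound is turned into a string $\hat\Gamma$ and two tokens $\tau_{i,0},\tau_{i,1}$ for each input position $i$. For every input $h$, the value $\Gamma(h)$ can be computed from $\hat\Gamma$ and $(\tau_{i,h_i})_i$, except with negligible probability. Moreover,

$$\bigl(\hat\Gamma,(\tau_{i,h_i})_i\bigr)\approx \mathrm{Sim}(\Gamma(h)), \tag{2}$$

where the efficient simulator knows only $\lambda$, the size bound and the input length. This is Yao's scheme applied to a universal circuit. It needs only one-way functions, which exist under Assumption KE.

Our discriminators are non-uniform. Both guarantees therefore remain valid for random inputs and arbitrary side information, provided these are independent of the coins of the scheme.

## 4 Causal Generative Models under Efficient Discriminators

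Let $M$ be the true model and $M'$ the generator, with observational distributions $P$ and $P'$.

**Definition 2.** Efficient models $M,M'$ on $G$ with the same variable lengths form a **matched pair** if $P\approx P'$ and $M$ has $\alpha$-overlap for some constant $\alpha>0$.

- Let $L=\{X\}$ and $Y\subseteq V\setminus\{X\}$. The effect of $X$ on $Y$ is **adversarially identifiable** if, in every matched pair, the two distributions of $Y$ under $do(X)$ are indistinguishable.
- The pair $(G,L)$ is **adversarially identifiable** if, in every matched pair and for every $J\subseteq L$, the two distributions of $V\setminus J$ under $do(J)$ are indistinguishable.

The second notion says that an ideally trained generator is a causal implicit generative model, as far as any efficient observer can tell.

For comparison, we record the standard fact that back-door adjustment is stable against unbounded discriminators.

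**Proposition 1.** *Suppose $A$ satisfies the back-door criterion for $(X,Y)$ and $M$ has $\alpha$-overlap. Then the two distributions of $(A,Y)$ under $do(X)$ are within $3\|P-P'\|_1/\alpha$ in $\ell_1$ norm.*

*Proof.* In $M$, let $\pi$ be the law of $A$ and let $e=\Pr(X=x_X\mid A)\ge\alpha$. Let $Q$ be the law of $Y$ given $A$ under $do(X)$. Define $\pi',e',Q'$ likewise in $M'$, arbitrarily on null events. By the back-door criterion [17], $\pi eQ$ and $\pi'e'Q'$ are the observational laws of $(A,Y)$ restricted to the event $X=x_X$. Now

$$\|\pi Q-\pi'Q'\|_1\le\|\pi-\pi'\|_1+\alpha^{-1}\bigl(\|\pi eQ-\pi'e'Q'\|_1+\|\pi'e'-\pi e\|_1\bigr),$$

and each norm on the right is at most $\|P-P'\|_1$. ∎

Graph (1) shows what changes for efficient discriminators. Put $Z_1=h$ and $Z_2=a$, with $\sigma$ known to $X$ and $\rho$ known to $Y$ through shared noise. Let $\nu,\nu'$ be independent Bernoulli$(1/4)$ bits, and set $X=\kappa\oplus\nu$. Set $Y=\kappa$ in $M$ and $Y=X\oplus\nu'$ in $M'$. Replacing $\kappa$ by a fair bit makes the observational distributions equal, so $P\approx P'$. Yet $\Pr(Y=1\mid do(X=1))$ is $1/2+o(1)$ in $M$ and $3/4$ in $M'$.

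## 5 Echoes

For $X\in L$, let $\mathrm{Up}(X)$ be the set of nodes $v\ne X$ that have a directed path to $X$ on which $X$ is the only treatment. When $L=\{X\}$, these are the proper ancestors of $X$.

**Definition 3.** Let $D\subseteq V\setminus\{X\}$. The treatment $X$ has an **echo in $D$** if there are nodes $c,t,p\in D$, not necessarily distinct, such that:

- **(E1)** $c$ is a child of $X$, and $c\rightsquigarrow p$ in $D$;
- **(E2)** $p$ is a parent or a sibling of a node in $\mathrm{Up}(X)\cup\{X\}$;
- **(E3)** $t\rightsquigarrow p$ in $D$, and there is a path from $X$ to $t$ whose first and last edges are bidirected and whose interior nodes lie in $\mathrm{Up}(X)$. The single edge $X\leftrightarrow t$ counts as such a path.

Each condition has a role. By (E3), $X$ can share a secret with $t$. By (E2), it can receive a public key from $p$. By (E1), the value of $X$ can decide whether an observer learns a secret of $p$. A constant number of reachability computations decides whether an echo exists.

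Here are examples with $L=\{X\}$, where $D$ is the set of ancestors of the outcomes in $G-X$.

| Graph | Outcomes | Back-door set for $(X,Y)$ | Echo |
|---|---|---|---|
| No bidirected edges, $Y$ a descendant of $X$ | any | yes | no |
| Graph (1) | $Y$ | yes | $c=p=Y,\ t=Z_1$ |
| Graph (1) with any one edge removed | $Y$ | yes | no |
| $X\to Y\leftrightarrow Z_1\to Z_2\leftrightarrow X$ | $Y$ | yes | no |
| The same graph | $Y,Z_1,Z_2$ | yes | $c=Y,\ t=p=Z_2$ |
| $X\to Y$, $X\leftrightarrow Y$ | $Y$ | no | $c=t=p=Y$ |

The last row fails for unbounded discriminators too. So does the front-door graph in our setting, because the mediator may copy $X$. By Proposition 1, the failures in the second and fifth rows are purely computational.

## 6 Theoretical Guarantees

We compare the two models one block at a time. Fix $J\subseteq L$. Call $C\subseteq T\subseteq V\setminus J$ *admissible* if:

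- every parent of $T$ lies in $T\cup J$;
- no node of $T\setminus C$ has a parent or sibling in $C$.

Let $Z$ be the value of $T\setminus C$ in $M$ under $do(J)$. Let $K(z)$ and $K'(z)$ run the mechanisms of $C$ from $M$ and $M'$ respectively, on inputs $z$ and $x_J$, with fresh noise. Define

$$\mathrm{swap}_S(C,T)=d_S\bigl((Z,K(Z)),\,(Z,K'(Z))\bigr).$$

Below, $s$ bounds the sizes of both models, and constants in $O(\cdot)$ are absolute.

**Lemma 1.** *Suppose every parent of $D\subseteq V\setminus J$ lies in $D\cup J$. For a block $C$ of $D$, let $T_C=\{v: v\rightsquigarrow C\text{ in }D\}$. Then $(C,T_C)$ is admissible. The $d_S$-distance between the two distributions of $D$ under $do(J)$ is at most $\sum_C\mathrm{swap}_{S+O(s)}(C,T_C)$.*

*Proof.* See Appendix 8.1.

### 6.1 A Single Treatment

For $0<\varepsilon\le1/3$, put $m=\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $J=\{X\}$, let $M$ have $\alpha$-overlap, and let $(C,T)$ be admissible. Put $R=\mathrm{An}(X)\setminus(T\cup\{X\})$. Suppose that at least one of these conditions holds:*

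- *(a) $T$ contains no child of $X$.*
- *(b) No node of $C$ is a parent or sibling of a node in $R\cup\{X\}$.*
- *(c) There is no path from $X$ to $T$ whose first and last edges are bidirected and whose interior nodes lie in $R$.*

*If $d_{c_0(S+ms)}(P,P')\le\varepsilon$, then $\mathrm{swap}_S(C,T)\le10m\sqrt\varepsilon$.*

*Proof.* See Appendix 8.2.

For a matched pair we may take $\varepsilon=\lambda^{-\gamma}$ with any constant $\gamma>0$. Then $m=O(\log\lambda)$, so the swap distance is negligible for every polynomial $S$.

The next lemma turns any echo into a counterexample.

**Lemma 3.** *Assume KE, and let $X\in L$ have an echo in $D$. Then there is a matched pair in which $X$ is binary, $x_X=1$, both models have $1/4$-overlap, and only one mechanism differs. Under $do(X)$, an efficient test of the variables in $D$ distinguishes the models with advantage at least $\frac14(\frac34)^{|L|-1}-o(1)$.*

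*Suppose also that $L=\{X\}$ and $D=\mathrm{An}_{G-X}(Y)$. Then the test needs only $Y$, and it accepts with probabilities $1/2+o(1)$ and $3/4+o(1)$. If $Y$ is a single node, its value can be taken to be the bit that the test outputs.*

*Proof.* See Appendix 8.3.

**Theorem 2 (Theorem 1, formal version for one treatment).** *Let $L=\{X\}$, $Y\subseteq V\setminus\{X\}$ and $D=\mathrm{An}_{G-X}(Y)$.*

1. *Suppose $X$ has no echo in $D$. Let $M,M'$ have size at most $s$, and let $M$ have $\alpha$-overlap. For an absolute constant $c_1$, the bound $d_{c_1(S+ms)}(P,P')\le\varepsilon$ implies*
$$d_S\bigl(P(Y\mid do(X)),\,P'(Y\mid do(X))\bigr)\le10\,n\,m\sqrt\varepsilon .$$
*In particular, the effect of $X$ on $Y$ is adversarially identifiable.*
2. *Suppose $X$ has an echo in $D$ and Assumption KE holds. Then the effect is not adversarially identifiable, even for binary $X$.*

*Proof.* Let $C$ be a block of $D$, and suppose (a), (b) and (c) all fail for $(C,T_C)$. Their failures supply a child $c\in T_C$, a node $p\in C$ and an endpoint $t\in T_C$, respectively. Every node of $T_C$ reaches $p$ in $D$, and $R\subseteq\mathrm{Up}(X)$. Hence $c,t,p$ form an echo.

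So if there is no echo, Lemma 2 applies to each of the at most $n$ blocks. Lemma 1 then gives part 1, since $Y\subseteq D$. Part 2 is Lemma 3. ∎

**Corollary 1.** *Assume KE. Let $L=\{X\}$, let $Y$ be a single node, and let $X$ have an echo in $\mathrm{An}_{G-X}(Y)$. There are two efficient models, with binary $X,Y$ and $1/4$-overlap, such that no efficient algorithm can estimate $\Pr(Y=1\mid do(X=1))$ from observational samples to within $1/10$ with probability $2/3$ in both.*

*Proof.* Take the models of Lemma 3. Both can be sampled efficiently. By a hybrid argument, polynomially many independent samples from them remain indistinguishable. Comparing the estimate with $5/8$ would distinguish them. ∎

If the graph has a back-door set, Proposition 1 shows that these two observational distributions are a constant distance apart. An unbounded observer could then tell them apart from a constant number of samples.

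### 6.2 Extension to Multiple Treatments

Overlap at one treatment can act as a natural experiment for a later one. This is why paths through other treatments are excluded from $\mathrm{Up}(X)$.

**Theorem 3 (Theorem 1, formal version for multiple treatments).** *If no $X\in L$ has an echo in $V\setminus\{X\}$, then $(G,L)$ is adversarially identifiable. Under Assumption KE, the converse holds.*

*Proof.* The converse is Lemma 3. For the first claim, fix a matched pair and a topological order of the directed edges. We prove indistinguishability under $do(J)$ by induction on the position of the last element of $J$. The case $J=\emptyset$ is the hypothesis $P\approx P'$.

Let $C$ be a block of $V\setminus J$ and let $T=T_C$. By Lemma 1, it suffices to show that the swap distance of $(C,T)$ is negligible. Put

$$J_1=(L\cap\mathrm{An}(T))\setminus T.$$

Every parent of $T$ outside $T$ belongs to both $J$ and $J_1$. So $Z$, $K$ and $K'$ are the same under $do(J)$ and $do(J_1)$.

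If $J_1=\emptyset$, then $T$ has its observational distribution in each model. Inequality (3) in Appendix 8.1 finishes this case.

Otherwise, let $X$ be the last element of $J_1$ and put $J_2=J_1\setminus\{X\}$. A directed path from $X$ to $T$ enters $T$ from a node of $J$, so $X$ is no later than the last element of $J$. The induction hypothesis therefore applies to $J_2$. It says that the two models under $do(J_2)$ form a matched pair on $G-J_2$.

In that graph, $(C,T)$ is admissible for the intervention on $X$. Let $R$ be the set of Lemma 2, computed in $G-J_2$. It contains no treatment, since such a treatment would belong to $J_2$. A directed path in $G-J_2$ from a node of $R$ to $X$ cannot enter $T$, because the only possible parent of $T$ outside $T$ is $X$. Hence $R\subseteq\mathrm{Up}(X)$.

If (a), (b) and (c) all failed, we would obtain an echo of $X$ in $V\setminus\{X\}$, as in the proof of Theorem 2. So one of them holds, and Lemma 2 makes the swap distance negligible. ∎

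A cycle is *partially directed* if it can be traversed as a path and contains a directed edge. This includes $u\to v\leftrightarrow u$. A graph without such cycles is a *chain graph* of the multivariate regression type [9].

**Corollary 2.** *If $G$ is a chain graph, then $(G,L)$ is adversarially identifiable for every $L$. Under Assumption KE, $(G,V)$ is adversarially identifiable only if $G$ is a chain graph.*

*Proof.* Conditions (E1) and (E2) give a path from a child of $X$ back to $X$, and hence a partially directed cycle. So a chain graph has no echo.

Conversely, a partially directed cycle contains a bidirected edge, since the directed edges form no cycle. It therefore contains consecutive edges $w\leftrightarrow X\to c$. The rest of the cycle is a path from $c$ to $w$ that avoids $X$. Taking $t=p=w$ gives an echo. Now apply Theorem 3. ∎

The graphs of [15] have no bidirected edges. Given overlap, the guarantee of that paper thus extends to efficient discriminators.

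## 7 Conclusion

For polynomial-size models with treatment overlap, and under a standard hardness assumption, echoes decide when fooling efficient discriminators gives correct interventions. This holds for one treatment with any outcomes, and for the family of all interventions on a set of treatments.

The results have limits. The counterexamples are worst-case constructions. The reduction uses copies of the true mechanisms, so it shows that a good discriminator exists but does not find one. We do not characterize a single joint intervention taken in isolation. Finally, the converse in Theorem 3 lets treatments other than $X$ take long values. If they are known to be binary, the criterion is still sufficient, but we do not claim that it is necessary.

## 8 Appendix

### 8.1 Proof of Lemma 1

A parent of $T_C$ outside $J$ lies in $D$ and reaches $C$, so it lies in $T_C$. A node of $T_C$ with a parent or sibling in $C$ both reaches $C$ and is reached from $C$, so it lies in $C$. Thus $(C,T_C)$ is admissible.

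Order the blocks as $C_1,\dots,C_r$, with directed edges pointing forwards. Distinct blocks use disjoint noise. Let $H_j$ be the distribution of $D$ under $do(J)$ when $C_1,\dots,C_j$ use the mechanisms of $M$ and the remaining blocks use those of $M'$. Then $H_r$ and $H_0$ are the two interventional distributions.

The set $T_{C_j}$ is a union of blocks of index at most $j$. Its distribution is that of $(Z,K(Z))$ under $H_j$, and that of $(Z,K'(Z))$ under $H_{j-1}$. In both cases the rest of $D$ is generated from it by the same randomized circuit of size $O(s)$. Therefore

$$d_S(H_j,H_{j-1})\le\mathrm{swap}_{S+O(s)}(C_j,T_{C_j}).$$

Summing over $j$ proves the lemma. ∎

We also record an inequality for any admissible pair. Let $Z'$ be the analogue of $Z$ in $M'$. The distributions $P_T,P'_T$ of $T$ under $do(J)$ are those of $(Z,K(Z))$ and $(Z',K'(Z'))$. Applying the triangle inequality through $(Z',K'(Z'))$ gives

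$$\mathrm{swap}_S(C,T)\le2\,d_{S+O(s)}(P_T,P'_T). \tag{3}$$

### 8.2 Proof of Lemma 2

In either model, let $W$ be the values of $V\setminus\{X\}$ under $do(X)$. On the same noise, let $B$ indicate that $X$ would take the value $x_X$ without intervention. Write $\mathbb E$ and $\mathbb E'$ for expectations in $M$ and $M'$.

When $B=1$, the observed values equal $W$. On non-descendants of $X$ they always do. Let $\psi$ be a randomized circuit with output in $\{-1,0,1\}$. An observational discriminator can accept with probability $(1+B\psi(W))/2$, so

$$|\mathbb E[B\psi(W)]-\mathbb E'[B\psi(W)]|\le2\varepsilon. \tag{4}$$

If $\psi$ reads only non-descendants of $X$, then similarly

$$|\mathbb E[\psi(W)]-\mathbb E'[\psi(W)]|\le2\varepsilon. \tag{5}$$

Every $\psi$ below has size $O(S+ms)$, so these bounds apply once $c_0$ is large enough. Each call to a randomized circuit uses fresh coins.

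**Case (a).** The set $T$ contains no child of $X$, and it contains all its parents other than $X$. So it contains no descendant of $X$. By (5) and (3), the swap distance is at most $4\varepsilon$.

**Case (b).** Every parent of $R\cup\{X\}$ lies in $R\cup(T\setminus C)$. So $B$ and $W_{T\setminus C}$ are functions of the noise at $(T\setminus C)\cup R\cup\{X\}$. None of this noise is used by $C$. Hence, conditionally on $B$ and on $W_{T\setminus C}=z$, the value $W_C$ is distributed as $K(z)$ in $M$ and as $K'(z)$ in $M'$.

Fix a test $\varphi$ of size $S$. Let

$$g(z)=\varphi(z,K(z))-\varphi(z,K'(z)),$$

and let $\Delta(z)$ be its mean. With $z=W_{T\setminus C}$, apply (4) to

$$\psi_1=g(z)\,\varphi(z,W_C)\qquad\text{and}\qquad\psi_2=g(z)\,\varphi(z,K'(z)).$$

In $M'$ we have $\mathbb E'[B\psi_1]=\mathbb E'[B\psi_2]$. In $M$ we have $\mathbb E[B\psi_1]-\mathbb E[B\psi_2]=\mathbb E[B\Delta(Z)^2]$. Therefore $\mathbb E[B\Delta(Z)^2]\le4\varepsilon$.

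The private noise of $X$ is independent of the pair formed by $Z$ and the other inputs of $f_X$. So overlap gives $\Pr(B=1\mid Z)\ge\alpha$. It follows that

$$|\mathbb E\,\Delta(Z)|\le\sqrt{\mathbb E\,\Delta(Z)^2}\le2\sqrt{\varepsilon/\alpha}\le2m\sqrt\varepsilon.$$

The left side is the advantage of $\varphi$ in the definition of the swap distance.

**Case (c).** Let $N$ consist of $T$ and the nodes of $R$ that reach $T$ by a path in $R\cup T$. Put $E=(R\setminus N)\cup\{X\}$. We need three facts.

- Every parent of $N$ lies in $N\cup\{X\}$. For $T$ this is admissibility. A parent of a node in $N\cap R$ lies in $R\cup T$ and reaches $T$ there.
- No node of $R\setminus N$ has a sibling in $N$, by the definition of $N$.
- $X$ has no sibling in $N$. Otherwise, follow a path in $R\cup T$ from that sibling until it first meets $T$. An edge from $R$ into $T$ must be bidirected, by admissibility. This gives a path excluded by (c).

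So $W_N$ is independent of the noise at $E$. The parents of $E$ outside $E$ are proper ancestors of $X$ and lie in $N$.

Let $b(w)$ run the mechanisms of $E$ from $M$ on input $W_N=w$ with fresh noise, and report whether $X=x_X$. Define $b'(w)$ likewise from $M'$, and let $e(w),e'(w)$ be the means. Both circuits read only non-descendants of $X$. We have

$$\mathbb E[B\mid W_N]=e(W_N),\qquad \mathbb E'[B\mid W_N]=e'(W_N),\qquad e(w)\ge\alpha\ \text{ for every }w.$$

First we show that $e$ and $e'$ are close. Apply (4) to $b-b'$, and apply (5) to the product of $b-b'$ with an independent copy of $b$. This gives

$$|\mathbb E[e(e-e')]-\mathbb E'[e'(e-e')]|\le2\varepsilon,\qquad|\mathbb E[e(e-e')]-\mathbb E'[e(e-e')]|\le2\varepsilon.$$

Hence $\mathbb E'(e-e')^2\le4\varepsilon$. For a $\{0,1\}$-valued $\psi$ that reads only $W_N$, inequality (4) now gives

$$|\mathbb E[e\psi]-\mathbb E'[e\psi]|\le2\varepsilon+\mathbb E'|e-e'|\le4\sqrt\varepsilon. \tag{6}$$

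Next we remove the weight $e$. Let $\varphi$ be a test of $W_T$ of size $S+O(s)$. For $0\le j<m$, let $\psi_j$ be the product of $\varphi$ with $j$ independent copies of $1-b$. Sum (6) over these tests, and use

$$\sum_{j<m}e(1-e)^j=1-(1-e)^m,\qquad 0\le(1-e)^m\le(1-\alpha)^m\le\varepsilon.$$

We obtain $|\mathbb E\varphi-\mathbb E'\varphi|\le4m\sqrt\varepsilon+\varepsilon\le5m\sqrt\varepsilon$. Inequality (3) completes the proof. ∎

### 8.3 Proof of Lemma 3

The plan is to let an observer decode a flag $F$ exactly when $X=1$. In one model the flag is the key that drives $X$. In the other it is an independent biased coin. The node $p$ need not be a descendant of $t$, so it may be unable to compute the key. A garbled circuit lets the observer do that computation for it.

**Posts.** Every node other than $X$ outputs a list of tagged messages, called *posts*, padded to a fixed length. The list holds the node's own posts and all posts received from its parents. The node $X$ outputs one bit.

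Each treatment $\ell\ne X$ is independently *silent* with probability $1/4$. It then outputs the empty list, which we take as $x_\ell$. A node omits any post for which it lacks an input. Posts made in $\mathrm{Up}(X)$ always reach $X$.

**Boxes.** Let $v_0,\dots,v_k$ be a path, and suppose $v_k$ knows a message $u_k$. A *box* along this path is built with fresh noise as follows, for $i=k,\dots,1$.

- If the $i$th edge is $v_{i-1}\leftrightarrow v_i$, let $u_{i-1}$ be a uniform string of length $|u_i|$ from their shared noise. The node $v_i$ posts $u_i\oplus u_{i-1}$.
- If it is $v_{i-1}\to v_i$, the node $v_{i-1}$ draws an encryption key pair and posts the public key. Let $u_{i-1}$ be the secret key. The node $v_i$ posts an encryption of $u_i$.

Each $v_i$ knows $u_i$, so the construction respects the graph. We call $u_0$ the *opener*. When $k=0$ there are no posts, and the opener is the message.

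The opener and the posts reveal $u_1,\dots,u_k$ in turn. Without the opener, the posts are indistinguishable from a *dummy box*, in which every step encrypts zeros. To see this, replace the plaintexts by zeros in the order $i=1,\dots,k$. At step $i$, the string $u_{i-1}$ no longer appears as a plaintext. So the one-time pad, or the security of the encryption, justifies the replacement.

**The models.** Let $c,t,p$ be an echo. Write the path from $X$ to $t$ in (E3) as $X=v_0,v_1,\dots,v_k,t$, with $k\ge0$. All random choices below are independent.

1. The nodes $v_k$ and $t$ draw $(h,\sigma)$ from their shared noise. The secret $\sigma$ is put in a box along $v_0,\dots,v_k$, whose opener is never posted. If $k\ge1$, the first edge is bidirected, so $X$ has nothing to post. It holds the opener and receives all posts of this box. So $X$ always learns $\sigma$.

2. If $p$ is a sibling of some $r\in\mathrm{Up}(X)\cup\{X\}$, the two draw $(a,\rho)$ from their shared noise, and $r$ posts $a$ unless $r=X$. Otherwise $p$ draws $(a,\rho)$ privately and posts $a$. By (E2), $X$ learns $a$ whenever $p$ is not silent.

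3. The treatment is $X=k_1(\sigma,a)\oplus\nu=\kappa\oplus\nu$, with private $\nu\sim\text{Bernoulli}(1/4)$. If $a$ is missing, $X$ is a private fair bit.

4. The node $p$ draws a fair bit $\mu$ and a bit $\beta\sim\text{Bernoulli}(3/4)$. It garbles the circuit
$$\Gamma(\cdot)=\begin{cases}k_2(\rho,\cdot)\oplus\mu&\text{in }M,\\ \beta\oplus\mu&\text{in }M',\end{cases}$$
using the same size bound in both models, and posts $\hat\Gamma$.

5. Each token $\tau_{i,0},\tau_{i,1}$ is put in its own box along the path from $t$ to $p$ in $D$. The node $t$ posts $h$ and, for each $i$, the opener of the box holding $\tau_{i,h_i}$.

6. The mask $\mu$ is put in a box along the path from $c$ to $p$ in $D$. The node $c$ posts its opener exactly when its parent $X$ equals $1$.

Both models are efficient, follow $G$ and have $1/4$-overlap. They differ only in the mechanism of $p$. Define $F=\kappa$ in $M$ and $F=\beta$ in $M'$. In both models $\Gamma(h)=F\oplus\mu$.

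**The observational distributions are indistinguishable.** Condition on the set of silent nodes, which has the same law in both models. If $p$ is silent, the two distributions are equal.

Otherwise $X=\kappa\oplus\nu$. Let $\Pi$ be the list of posts that would be made if no node were silent. The observed sample is the same efficient function of $(X,\Pi)$ in both models. We transform $(X,\Pi)$ in three steps.

*Step 1.* Condition on all randomness except the fresh noise of the boxes. This fixes $X$, the contents of all boxes, and which openers are posted. The boxes are then independent, so we can replace the unopened ones by dummy boxes, one at a time. These are the box of $\sigma$, the boxes of the tokens $\tau_{i,1-h_i}$, and the box of $\mu$ when $X=0$. There are polynomially many, so the total change is undetectable.

*Step 2.* The garbling now appears only through $\hat\Gamma$ and $(\tau_{i,h_i})_i$. Its coins are independent of $h$, $a$, $X$, $\mu$ and $\Gamma$. By (2), we can replace these strings by $\mathrm{Sim}(F\oplus\mu)$. In both models, the result is generated by the same efficient procedure from

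$$(h,\ a,\ X,\ F\oplus\mu,\ X\mu). \tag{7}$$

*Step 3.* In each model, (7) can be sampled efficiently from $(h,a,\kappa)$. By Assumption KE, we can replace $\kappa$ by an independent fair bit. The last three entries of (7) are then independent of $(h,a)$, and in both models they have the following law:

- $X$ is fair.
- Given $X=0$, the bit $F\oplus\mu$ is fair and $X\mu=0$.
- Given $X=1$, the bit $\mu$ is fair and $F$ is an independent Bernoulli$(3/4)$ bit. In $M$, this holds because $\Pr(\kappa=1\mid\kappa\oplus\nu=1)=3/4$.

The two distributions now coincide. Hence $P\approx P'$.

**The interventional distributions are distinguishable.** Under $do(X=1)$, the node $c$ posts its opener unless it is silent. The test opens the boxes of $\mu$ and of the tokens $\tau_{i,h_i}$, evaluates the garbled circuit, and outputs $\Gamma(h)\oplus\mu=F$. It outputs $0$ if a post it needs is missing.

All the posts it needs are made in $D$. Whether they are present depends only on the silent set, which is independent of $F$. They are present with probability at least $(3/4)^{|L|-1}$. Assumption KE gives $\Pr(F=1)=1/2+o(1)$ in $M$, while $\Pr(F=1)=3/4$ in $M'$. This proves the bound on the advantage.

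Finally, let $L=\{X\}$ and $D=\mathrm{An}_{G-X}(Y)$. No node is silent, and every post made in $D$ reaches $Y$. So the test needs only $Y$ and has the stated acceptance probabilities.

If $Y$ is a single node, let it run the test itself and output only the resulting bit. Let all nodes outside $\mathrm{An}(Y)$ output constants. Every node used in the construction lies in $\mathrm{An}(Y)$, so none of them reads the value of $Y$. The new observational sample is thus an efficient function of the old one, and the pair remains matched. ∎
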